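# Entropic Optimal Transport with Heavy-Tailed Marginals: Convergence Rates and a Moment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic optimal transport (EOT) cost between two sub-Gaussian distributions on $\mathbb R^d$ can be estimated from $n$ samples at rate $n^{-1/2}$ in every dimension. We determine what remains of this property when the marginals have only finitely many moments. For the quadratic cost, fixed regularization, and bounded moments of orders $2<p\le q$, the minimax exponent is
$$\alpha=\min\Big\{\frac12,\ 1-\frac2p,\ \frac{2}{2+d(1/p+1/q)}\Big\}.$$
Apart from at most two critical values of $1/p+1/q$, the worst-case error of the plug-in estimator is of order exactly $n^{-\alpha}$, and no estimator improves on it by more than a logarithmic factor. For $p=q$, the parametric rate holds when $p>\max\{4,d\}$ and is impossible when $p<\max\{4,d\}$. Heavy tails therefore bring back the curse of dimensionality, and they do so even if one marginal is compactly supported. Above the threshold, we also prove a central limit theorem centered at the population cost.

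## 1 Introduction

Entropic optimal transport is a standard way to compare distributions in machine learning. It can be computed by the Sinkhorn algorithm (Cuturi, 2013), and it has a statistical advantage over unregularized transport. In dimension $d\ge5$, the empirical quadratic transport cost has worst-case error of order $n^{-2/d}$ (Chizat et al., 2020; Manole and Niles-Weed, 2024). Its entropic version has error of order $n^{-1/2}$ (Genevay et al., 2019; Mena and Niles-Weed, 2019).

For the quadratic cost, the known proofs of this advantage assume bounded supports or exponentially decaying tails. Polynomial tails, which are common in financial, insurance and network data, raise two difficulties.

*Unbounded potentials:* the dual potentials are logarithms of exponential integrals. Their derivatives are usually controlled through exponential moments of the marginals, and these moments are now infinite.

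*Sparse regions:* a heavy-tailed distribution can put appreciable mass where the sample points are far apart. Regularization at a fixed scale does little smoothing there.

To our knowledge, it has remained open whether any finite number of moments guarantees the parametric rate, and if so, how many are needed.

### 1.1 Contributions

We answer both questions through three results.

**First,** we prove that the plug-in estimator has error $O(n^{-\alpha})$ under moment assumptions alone. The estimator needs no truncation and no knowledge of the moments.

**Second,** we prove that the exponent $\alpha$ is optimal among all estimators. For the plug-in estimator, the lower bound has no logarithmic loss.

**Third,** we prove a central limit theorem throughout the range above the moment threshold. For this cost, such theorems were known for sub-Gaussian marginals.

Two logarithmic gaps remain, and Section 5.3 states them.

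## 2 Log-Sum-Exponential Potentials

**Notation:** We write $|x|$ for the Euclidean norm, $\mathbb B_R$ for the closed centered ball of radius $R$, and $\|X\|_p$ for the $L^p$ norm of $|X|$. We put $\mathsf m_2(\mu)=\int|x|^2d\mu$. Relative entropy, Shannon entropy and total variation distance are denoted by $\mathrm{KL}$, $H$ and $\mathrm{TV}$, with $\mathrm{TV}\le1$. Logarithms are natural and $1/\infty=0$.

**Main Idea:** Up to scaling and a quadratic term, an EOT potential is a log-sum-exponential (LSE) function,
$$\Lambda_\xi(x)=\log\int e^{\langle x,y\rangle}\,d\xi(y).$$
Suppose that $|x|\le R_1$ and $|y|\le R_2$, and put $D=R_1R_2$. We show that LSE functions then have about $D^{d/2}$ effective parameters. This count is polynomial in the radii, so it can be balanced against a polynomial tail. To use it, we cut the optimal coupling into bounded rectangles, and we share each observation among the rectangles according to their conditional probabilities.

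**Motivating example:** Let both marginals put mass $1-m$ at the origin and spread mass $m$ over $k$ well-separated lattice points. The optimal coupling is nearly diagonal, so the EOT cost is nearly proportional to the Shannon entropy. The lattice has radius of order $k^{1/d}$, so a bounded $p$-th moment allows $m\asymp k^{-p/d}$. About $nm$ observations fall on the lattice. If $k\asymp nm$, a constant fraction of its points is never seen, which suggests an error of order $m\asymp n^{-p/(p+d)}$. This exceeds $n^{-1/2}$ when $p<d$.

## 3 Related Works

We group earlier results by their tail assumptions.

**Bounded Supports or Costs:** Genevay et al. (2019) obtained the parametric rate on bounded domains. Rigollet and Stromme (2025) derived dimension-free bounds from strong concavity of the dual, and we use their argument on one rectangle. Groppe and Hundrieser (2024) and Stromme (2023) showed that, for bounded costs, the error adapts to the simpler marginal. Minimax questions for EOT are also the subject of the recent preprint arXiv:2612.36049. Our claims of novelty concern heavy-tailed marginals.

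**Light Tails:** Mena and Niles-Weed (2019) proved the parametric rate for sub-Gaussian marginals, together with a central limit theorem centered at the expected empirical cost. Population centering is due to del Barrio et al. (2023) and Goldfeld et al. (2024). Han and Wiesel (2025) treat radial costs under exponential tail decay. Gonzalez and Mena (2026) treat one discrete and one sub-Gaussian marginal.

**Finite Moments:** The EOT cost is locally Lipschitz in the 2-Wasserstein distance (Eckstein and Nutz, 2022). With the bounds of Fournier and Guillin (2015), this gives a rate under moment assumptions, but that rate is never faster than $n^{-1/d}$. For unregularized transport, Staudt and Hundrieser (2025) obtain rates by decomposing an optimal plan into bounded pieces. We follow their strategy. The entropy term is not additive over the pieces, so a different gluing argument is needed.

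## 4 Problem Formulation

Fix $\varepsilon>0$. For distributions $\mu,\nu$ on $\mathbb R^d$ with finite second moments, the EOT cost is
$$S_\varepsilon(\mu,\nu)=\min_{\pi}\Big\{\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)\Big\},$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. The minimizer has density $\exp\big((f(x)+g(y)-\frac12|x-y|^2)/\varepsilon\big)$ with respect to $\mu\otimes\nu$. We call $f$ and $g$ the *potentials*.

Expanding the square gives
$$S_\varepsilon(\mu,\nu)=\tfrac12\mathsf m_2(\mu)+\tfrac12\mathsf m_2(\nu)+W_\varepsilon(\mu,\nu),\tag{1}$$
where $W_\varepsilon(\mu,\nu)=\min_\pi\{\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)-\int\langle x,y\rangle d\pi\}$.

We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\mu_n$ and $\nu_n$. The *plug-in estimator* is $S_\varepsilon(\mu_n,\nu_n)$. We measure accuracy by expected absolute error.

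## 5 Theoretical Foundations of the Plug-in Estimator

This section gives upper bounds, lower bounds and a limit law. Table 1 compares them with earlier results. Complete proofs are in App. B.

*Table 1: Estimation of the quadratic EOT cost at fixed $\varepsilon$. The last two rows take $p=q$ and $d\ge5$, and omit critical values of $p$.*

| Result | Marginals | Error | Limit law |
|---|---|---|---|
| Genevay et al. (2019) | bounded | $n^{-1/2}$ | – |
| Mena and Niles-Weed (2019); del Barrio et al. (2023) | sub-Gaussian | $n^{-1/2}$ | yes |
| Eckstein and Nutz (2022) with Fournier and Guillin (2015) | $p$ moments | $n^{-1/d}+n^{-(1/2-1/p)}$ | – |
| **This work** | $p$ moments | $n^{-1/2}+n^{-(1-2/p)}+n^{-p/(p+d)}$ | for $p>d$ |

### 5.1 Heavy-tail Assumption

**Assumption 5.1 (Finite moments).** For some $2<p\le q\le\infty$ with $p<\infty$, the variables $X\sim\mu$ and $Y\sim\nu$ satisfy $\|X\|_p\le1$ and $\|Y\|_q\le1$.

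Let $\mathcal P_{p,q}$ be the set of such pairs. Other moment bounds reduce to this case by rescaling. No density or regularity of the supports is assumed. Define
$$\theta=\frac1p+\frac1q,\qquad \beta=\frac{2}{2+d\theta},\qquad \alpha=\min\Big\{\frac12,1-\frac2p,\beta\Big\},\qquad \bar d=\max\{d,4\}.$$
We call $\theta$ *critical* if $\theta\in\{2/\bar d,\ 1-2/\bar d\}$. Put $\ell_n=\log^2n$ if $\theta$ is critical, and $\ell_n=1$ otherwise. Unless stated otherwise, constants $c,C>0$ depend only on $d,p,q,\varepsilon$.

### 5.2 Error Bounds

We start with the size of the LSE class.

**Lemma 5.2 (Metric entropy).** Let $D=R_1R_2\ge1$. Let $\mathcal F$ consist of the functions $\Lambda_\xi$ on $\mathbb B_{R_1}$, where $\xi$ is a probability measure on $\mathbb B_{R_2}$. Its covering numbers in the uniform norm satisfy
$$\log N(\tau,\mathcal F)\le C_d\,(D/\tau)^{d/2}\qquad(0<\tau\le D),$$
$$\log N(\tau,\mathcal F)\le C_d\,D^{d/2}\log^{d+1}(e/\tau)\qquad(0<\tau\le1).$$

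The first bound is Bronshtein's bound for convex functions. The second shows that LSE functions have little further complexity below unit accuracy.

**Theorem 5.3 (Upper bound).** Under Assumption 5.1, for all $n\ge3$,
$$\mathbb E\,|S_\varepsilon(\mu_n,\nu_n)-S_\varepsilon(\mu,\nu)|\le C\,\ell_n\,n^{-\alpha}.$$

**Sketch of Proof:** We replace one marginal at a time. Each replacement produces a sample average and a nonnegative remainder. The remainder is the least relative entropy needed to restore the other marginal. We restore it separately on rectangles of mass $O(2^{-l})$ whose radii have product $2^{\theta l}$, using Lemma 5.2 on each. We then glue the pieces and sum over $l$.

### 5.3 Lower Bounds

**Theorem 5.4 (Lower bounds).** For all sufficiently large $n$,
$$\inf_{\widehat S}\ \sup_{\mathcal P_{p,q}}\mathbb E\,|\widehat S-S_\varepsilon(\mu,\nu)|\ge c\big(n^{-1/2}+n^{-(1-2/p)}+(n\log n)^{-\beta}\big),\tag{2}$$
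where the infimum is over all estimators. Moreover,
$$\sup_{\mathcal P_{p,q}}\mathbb E\,|S_\varepsilon(\mu_n,\nu_n)-S_\varepsilon(\mu,\nu)|\ge c\,n^{-\alpha}.\tag{3}$$

The two theorems immediately give the threshold.

**Corollary 5.5 (Moment threshold).** The minimax error over $\mathcal P_{p,q}$ is of order $n^{-1/2}$ if $p\ge4$ and $\theta<2/\bar d$. It is polynomially larger if $p<4$ or $\theta>2/\bar d$.

**Discussion:** For $p=q$ and $d\ge5$, the worst-case error of the plug-in estimator has three regimes.

| Moments | $2<p<\frac{2d}{d-2}$ | $\frac{2d}{d-2}<p<d$ | $p>d$ |
|---|---|---|---|
| Exact order | $n^{-(1-2/p)}$ | $n^{-p/(p+d)}$ | $n^{-1/2}$ |

For example, with ten moments in dimension ninety the exponent is $1/10$, although the transport cost $|X-Y|^2$ has finite variance.

**One bounded marginal:** If $q=\infty$, then $\beta=2p/(2p+d)$. The parametric rate still fails when $p<d/2$. Thus the error does not adapt to the marginal with the lighter tail.

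**Remaining gaps:** The exponent is determined in every case. At critical $\theta$, our upper bound has the extra factor $\log^2n$. When $\beta<\min\{1/2,1-2/p\}$, we do not determine whether another estimator can gain the factor $(\log n)^\beta$ that (2) allows.

### 5.4 Central Limit Theorem

**Theorem 5.6 (Limit law).** Let Assumption 5.1 hold with $p\ge4$ and $\theta<2/\bar d$. Then $f\in L^2(\mu)$, $g\in L^2(\nu)$, and
$$\sqrt n\,\big(S_\varepsilon(\mu_n,\nu_n)-S_\varepsilon(\mu,\nu)\big)\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\ \mathrm{Var}_\mu f+\mathrm{Var}_\nu g\big).$$

For $p=q$, the condition reads $p>\max\{4,d\}$.

## 6 Conclusion

We determined the minimax exponent for estimating the quadratic EOT cost under moment assumptions and showed that the plug-in estimator attains it. Finitely many moments suffice for the parametric rate and for asymptotic normality. The number of moments needed for the parametric rate grows linearly with the dimension.

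## 7 Future Works

**Bias correction:** Polynomial approximation gains a logarithm in discrete entropy estimation. A similar correction might attain the last term of (2).

**Other costs:** Lemma 5.2 uses the bilinear form in (1). Costs $|x-y|^s$ with $s\ne2$ need a different argument.

# Appendix

## A Preliminaries: Theoretical Tools

We use the following known results.

**Lemma A.1 (Potentials; Csiszár, 1975; Nutz, 2022).** Suppose that $\mu,\nu$ have finite second moments. The problem $W_1(\mu,\nu)$ has a unique minimizer. Its density with respect to $\mu\otimes\nu$ is $e^{\langle x,y\rangle-\varphi(x)-\psi(y)}$, with $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$. Consequently $W_1(\mu,\nu)=-\int\varphi\,d\mu-\int\psi\,d\nu$, and almost everywhere
$$\varphi(x)=\log\int e^{\langle x,y\rangle-\psi(y)}d\nu(y),\qquad\psi(y)=\log\int e^{\langle x,y\rangle-\varphi(x)}d\mu(x).$$

**Lemma A.2 (Bronshtein, 1976).** The convex, 1-Lipschitz functions from $[-1,1]^d$ to $[-1,1]$ satisfy $\log N(\tau)\le C_d\tau^{-d/2}$ in the uniform norm, for $0<\tau\le1$.

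**Lemma A.3 (John; Rogers–Shephard).** For every origin-symmetric convex body $K\subset\mathbb R^d$, there is a linear map $T$ with $T[-1,1]^d\subset K\subset d\,T[-1,1]^d$. In particular, the polar body satisfies $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\ge c_d$. Every compact convex set $U$ satisfies $\mathrm{vol}(U-U)\le4^d\,\mathrm{vol}(U)$.

**Lemma A.4 (von Bahr–Esseen).** If $Z_i$ are centered i.i.d. variables and $s>1$, then $\mathbb E|\frac1n\sum_iZ_i|\le2\|Z_1\|_s\,n^{-\min\{1/2,\,1-1/s\}}$.

**Lemma A.5 (Valiant and Valiant, 2011; Wu and Yang, 2016).** There are absolute constants $c_0,\eta_0>0$ such that the following holds for all large $k$. For every possibly randomized estimator $\widehat H$ based on at most $c_0k/\log k$ samples, some distribution $Q$ on $k$ points satisfies $\mathbb P(|\widehat H-H(Q)|>\eta_0)\ge\eta_0$.

We also need a weighted form of Dudley's bound.

**Lemma A.6 (Chaining).** Let $\mathcal F$ be a class of functions on a set $A$ that contains $0$ and is bounded by $D$. Let $0\le w\le1$ vanish outside $A$, and put $a=\int w\,d\mu$. For $0\le\tau\le D$,
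$$\mathbb E\sup_{u\in\mathcal F}\Big|\int wu\,d(\mu_n-\mu)\Big|\le C\Big(a\tau+\sqrt{\frac an}\int_\tau^D\sqrt{1+\log N(s,\mathcal F)}\,ds\Big).$$

*Proof.* Symmetrize and condition on the sample. The Rademacher process has sub-Gaussian increments with scale $\|u-u'\|_\infty\,n^{-1}(\sum_iw(X_i)^2)^{1/2}$. Stopping the chain at accuracy $O(\tau)$ leaves an error $O(\tau\int w\,d\mu_n)$. Apply Dudley's bound and take expectations, using $\int w^2d\mu\le a$. ∎

## B Proofs and Details of Section 5

### B.1 Proof of Lemma 5.2

The sets $K(x)$ below are functional versions of Macbeath regions (see Bárány and Larman, 1988). Counting such regions through volume products is a technique from polytope approximation (Arya et al., 2012). Constants in this subsection depend only on $d$.

Rescaling $x$ and $y$ by reciprocal factors, we may assume $R_1=R_2=R=\sqrt D\ge1$. Each $\Lambda_\xi$ is smooth, convex and $R$-Lipschitz on $\mathbb R^d$, and it vanishes at $0$. Lemma A.2, rescaled to $[-2R,2R]^d$, proves the first bound.

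It also gives $e^{CR^d}$ members of the class such that every member is within $1$ of one of them on $\mathbb B_{R+1}$. Fix one such center $\Lambda_0$. It suffices to cover the functions within $1$ of $\Lambda_0$.

Put $\Phi(x)=\Lambda_0(x)+|x|^2/2$ and
$$K(x)=\{h:\Phi(x+h)+\Phi(x-h)-2\Phi(x)\le1\}.$$
This is a symmetric convex body contained in $\mathbb B_1$.

**Step 1: a volume bound.** We claim that
$$\int_{\mathbb B_{R+1}}\frac{dx}{\mathrm{vol}\,K(x)}\le CR^d.\tag{4}$$
Consider the compact convex set
$$U(x)=\{y:\Phi(x')\ge\Phi(x)+\langle y,x'-x\rangle-1\text{ for all }x'\},$$
which contains $\nabla\Phi(x)$. Write $b(h)=\Phi(x+h)-\Phi(x)-\langle\nabla\Phi(x),h\rangle\ge0$.

Let $h$ be a boundary point of $K(x)$, so that $b(h)+b(-h)=1$. After a change of sign, $b(h)\ge1/2$. Convexity and nonnegativity give $b(sh)\ge s/2-1$ for all real $s$. Thus $\Phi(x)+s\langle\nabla\Phi(x),h\rangle+s/2-1$ is an affine minorant of $\Phi$ on the line $x+sh$. By the Hahn–Banach theorem, it extends to an affine minorant on $\mathbb R^d$. The slope $y$ of the extension lies in $U(x)$ and satisfies $\langle y-\nabla\Phi(x),h\rangle=1/2$.

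Comparing support functions gives $U(x)-U(x)\supset\frac12K(x)^\circ$. Lemma A.3 then yields $\mathrm{vol}\,U(x)\ge c/\mathrm{vol}\,K(x)$.

Now let $|x|\le R+1$ and $y\in U(x)$. Testing with $x'=x+e$ for unit vectors $e$ gives $|y|\le5R$. Also, $x$ minimizes the 1-strongly convex function $\Phi-\langle y,\cdot\rangle$ up to error $1$. Hence $x$ lies in a ball of radius $\sqrt2$ determined by $y$. By Fubini's theorem, $\int_{\mathbb B_{R+1}}\mathrm{vol}\,U(x)\,dx\le CR^d$, which proves (4).

**Step 2: a cover by $CR^d$ cells.** We first show that
$$v\in\tfrac12K(x)\quad\Longrightarrow\quad\tfrac14K(x)\subset K(x+v)\subset4K(x).\tag{5}$$
We have $b\le1$ on $K(x)$ and $b(\pm v)\le1/2$. If $h\in\frac12K(x)$, then $b(v+h)+b(v-h)-2b(v)\le2$, so $h/2\in K(x+v)$. Conversely, if $h\in K(x+v)$, then $b(v+h)+b(v-h)\le2$. Since $\pm h/2$ is the midpoint of $v\pm h$ and $-v$, we get $b(h/2)+b(-h/2)\le3/2$. Hence $h/4\in K(x)$, and (5) follows.

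Put $\eta=1/(34d)$. Choose a maximal family of points $x_i\in\mathbb B_R$ such that the sets $x_i+\eta K(x_i)$ are disjoint. By (5), each set contributes at least $(\eta/4)^d$ to the integral in (4). So there are at most $CR^d$ points.

For any $x\in\mathbb B_R$, the set $x+\eta K(x)$ meets some $x_i+\eta K(x_i)$. Applying (5) twice at a common point gives $K(x)\subset16K(x_i)$, and so $x\in x_i+17\eta K(x_i)$. The cells $x_i+\frac1{2d}K(x_i)$ therefore cover $\mathbb B_R$.

**Step 3: approximation on a cell.** Suppose that $|\Lambda_\xi-\Lambda_0|\le1$ on $\mathbb B_{R+1}$, and define
$$G(h)=\exp\big(\Lambda_\xi(x_i+h)-\Lambda_0(x_i)-\langle\nabla\Lambda_0(x_i),h\rangle\big).$$
Then $e^{-1}\le G\le e^2$ on $K(x_i)$. The function $G$ is the Laplace transform of a positive, compactly supported measure. It is therefore entire, and $|G(z)|\le G(\mathrm{Re}\,z)$.

Take $T$ from Lemma A.3 for $K(x_i)$. Then $|G\circ T|\le e^2$ on the unit polydisc, so its Taylor coefficients at $0$ lie in $[-e^2,e^2]$. The cell is contained in $x_i+T[-\frac12,\frac12]^d$.

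Keep the monomials whose exponents are all below $J=\lceil C\log(e/\tau)\rceil$, and round their coefficients to precision $c\tau$. The resulting error on the cell is at most $e^2d\,2^{d-J}+2^dc\tau\le\tau/(2e)$. Since $G\ge1/e$, two functions $\Lambda_\xi$ with the same rounded coefficients differ by at most $\tau$ on the cell.

There are at most $\exp(C\log^{d+1}(e/\tau))$ choices of coefficients per cell. Multiplying over cells and centers completes the proof. ∎

### B.2 Proofs and Details of the Error Bounds

We first replace one marginal. Until the proof of Theorem 5.3, we take $\varepsilon=1$ and write $W=W_1$. We allow $p,q\in(2,\infty]$ in either order, with $\theta>0$, and assume for some $M\ge1$ that
$$\|X\|_p\le M^{1/p},\qquad\|Y\|_q\le M^{1/q}.\tag{6}$$
Constants do not depend on $M$.

Let $\pi,\varphi,\psi$ be as in Lemma A.1, and let $\pi_x(dy)=e^{\langle x,y\rangle-\varphi(x)-\psi(y)}\nu(dy)$ be the conditional law given $x$. Statements about $x$ hold $\mu$-almost everywhere, and hence almost surely at the sample points.

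**Lemma B.1 (Expansion).** We have
$$W(\mu_n,\nu)-W(\mu,\nu)=-\int\varphi\,d(\mu_n-\mu)+\mathfrak R_n,$$
where
$$\mathfrak R_n=\min\Big\{\int\mathrm{KL}(\gamma_x\|\pi_x)\,d\mu_n(x):\int\gamma_x\,d\mu_n(x)=\nu\Big\}.$$
The minimum is over probability kernels, and it is attained by the optimal coupling of $\mu_n$ and $\nu$. Moreover, for independent $X,X'\sim\mu$,
$$\|\varphi(X)-\varphi(X')\|_{1/\theta}\le4M^\theta.\tag{7}$$

*Proof.* Feasible kernels correspond to couplings of $\mu_n$ and $\nu$. They satisfy $\gamma_x\le n\nu$, so every term in the identity
$$\mathrm{KL}(\gamma_x\|\pi_x)=\mathrm{KL}(\gamma_x\|\nu)-\int\langle x,y\rangle\,d\gamma_x+\varphi(x)+\int\psi\,d\gamma_x\tag{8}$$
is finite. Integrating against $\mu_n$ and minimizing gives the expansion.

Let $\bar y(x)=\int y\,d\pi_x$. Jensen's inequality gives
$$\varphi(x')-\varphi(x)=\log\int e^{\langle x'-x,y\rangle}d\pi_x\ge\langle x'-x,\bar y(x)\rangle.$$
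Hence $|\varphi(x)-\varphi(x')|\le|x-x'|\,(|\bar y(x)|+|\bar y(x')|)$. Now (7) follows from Hölder's inequality and $\|\bar y(X)\|_q\le\|Y\|_q$. ∎

**Rectangles:** Let $A_l=\{|x|\le2^{l/p}\}$ and $B_l=\{|y|\le2^{l/q}\}$. Fix an integer $L$ with $2^L\ge M$. The *core* is $A_L\times B_L$, and its level is $L$. At each level $l>L$, take the two rectangles
$$(A_l\setminus A_{l-1})\times B_l,\qquad A_{l-1}\times(B_l\setminus B_{l-1}).$$
Together these partition a set of full $\pi$-measure. List those of positive mass as $E_j\times F_j$, with level $l_j$ and mass $a_j$, and put $D_j=2^{\theta l_j}\ge1$. On $E_j\times F_j$ we have $|\langle x,y\rangle|\le D_j$. Outside the core, Markov's inequality gives
$$a_j\le2M\,2^{-l_j}.\tag{9}$$

Define
$$w_j(x)=1_{E_j}(x)\,\pi_x(F_j),\qquad\hat a_j=\int w_j\,d\mu_n,\qquad\pi_{x,j}=\pi_x(\cdot\mid F_j).$$
Then $\sum_jw_j=1$, $\int w_jd\mu=a_j$ and $\pi_x=\sum_jw_j(x)\pi_{x,j}$. The marginals of $\pi$ conditioned on rectangle $j$ are $\mu_j=w_j\mu/a_j$ and $\nu_j=\int\pi_{x,j}\,d\mu_j(x)$. In particular, $\nu=\sum_ja_j\nu_j$. When $\hat a_j>0$, put $\hat\mu_j=w_j\mu_n/\hat a_j$.

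Normalize the potentials so that $\int\varphi\,d\mu=\int\psi\,d\nu$. This common value is $-W(\mu,\nu)/2\le M^\theta/2$. Jensen's inequality in Lemma A.1 gives $\varphi(x)\ge-|x|M^{1/q}-M^\theta/2$, and similarly for $\psi$. Since $2^{l_j}\ge M$,
$$\varphi\ge-2D_j\text{ on }E_j,\qquad\psi\ge-2D_j\text{ on }F_j.\tag{10}$$

Finally, take a real number $\kappa\ge d$ with $4<\kappa\le\max\{d,5\}$, and put
$$\Psi(D,a)=\min\Big\{aD,\ aD(na)^{-2/\kappa},\ D^{\kappa/4}\sqrt{a/n}\Big\}.$$
Because $0\le w_j\le1$,
$$\mathbb E|\hat a_j-a_j|\le2\min\{a_j,\sqrt{a_j/n}\}\le2\Psi(D_j,a_j)/D_j.\tag{11}$$

**Lemma B.2 (One rectangle).** When $\hat a_j>0$, let $\gamma_{x,j}$ be the kernel of the optimal coupling of $\hat\mu_j$ and $\nu_j$, and put $\Delta_j=\int\mathrm{KL}(\gamma_{x,j}\|\pi_{x,j})\,d\hat\mu_j$. Otherwise put $\Delta_j=0$. Then
$$\mathbb E\big[\min\{a_j,\hat a_j\}\Delta_j\big]\le\min\Big\{\frac{C\,\Psi(D_j,a_j)}{\kappa-4},\ \frac{3e^{20D_j}}n\Big\}.$$

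*Proof.* Write $D,a,\hat a,w$ for $D_j,a_j,\hat a_j,w_j$. By (10), the restriction of $e^{-\psi}\nu$ to $F_j$ can be normalized to a probability measure $\xi$. For $x\in E_j$, we then have $\pi_{x,j}(dy)=e^{\langle x,y\rangle-\Lambda_\xi(x)}\xi(dy)$ and $|\Lambda_\xi(x)|\le D$. It follows that $\psi_j=\log(d\nu_j/d\xi)$ satisfies $|\psi_j|\le2D$, and
$$\rho(x,y):=\frac{d\pi_{x,j}}{d\nu_j}(y)=e^{\langle x,y\rangle-\Lambda_\xi(x)-\psi_j(y)}\in[e^{-4D},e^{4D}].$$

Apply Lemma A.1 to $(\hat\mu_j,\nu_j)$. The second potential $\hat\psi$ is bounded, and we normalize it so that $\hat\xi=e^{-\hat\psi}\nu_j$ is a probability measure. The first potential is then $\Lambda_{\hat\xi}$, which gives $|\hat\psi|\le2D$.

Put $u=\Lambda_\xi-\Lambda_{\hat\xi}$ and $h=\psi_j-\hat\psi$. Then $|u|\le2D$, $|h|\le4D$, and $d\gamma_{x,j}/d\pi_{x,j}=e^{u(x)+h(y)}$. Thus
$$\Delta_j=\int u\,d\hat\mu_j+\int h\,d\nu_j,\qquad u(x)=-\log\int e^h\,d\pi_{x,j}\quad(x\in E_j).\tag{12}$$

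*First bound.* Jensen's inequality in (12) gives $\int u\,d\mu_j\le-\int h\,d\nu_j$. Therefore
$$\hat a\Delta_j\le\hat a\int u\,d(\hat\mu_j-\mu_j)\le2\sup_{\Lambda\in\mathcal F}\Big|\int w\Lambda\,d(\mu_n-\mu)\Big|+2D|\hat a-a|,$$
where $\mathcal F$ is the class of Lemma 5.2 for the balls $A_{l_j}$ and $B_{l_j}$.

The bounds of Lemma 5.2 remain valid when the exponent $d/2$ is increased to $\kappa/2$. The integral in Lemma A.6 is thus at most $CD^{\kappa/4}\tau^{1-\kappa/4}/(\kappa-4)$ for $\tau>0$, and at most $CD^{\kappa/4}/(\kappa-4)$ for $\tau=0$.

The choices $\tau=D$, $\tau=D(na)^{-2/\kappa}$ and $\tau=0$ give the three terms of $\Psi$. The second choice is needed only when $na\ge1$. Together with (11), this proves the first bound.

*Second bound.* We use strong concavity, as in Rigollet and Stromme (2025). For $s\in[0,1]$, the probability measure proportional to $e^{sh}\pi_{x,j}$ has density at least $e^{-12D}$ with respect to $\nu_j$. Taylor's formula for $s\mapsto\log\int e^{sh}d\pi_{x,j}$ gives
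$$u(x)\le-\int h\,d\pi_{x,j}-\tfrac12e^{-12D}\,\mathrm{Var}_{\nu_j}h.$$
Let $z(y)=1-\int\rho(x,y)\,d\hat\mu_j(x)$, which has $\nu_j$-mean zero. With norms taken in $L^2(\nu_j)$,
$$\Delta_j\le\int hz\,d\nu_j-\tfrac12e^{-12D}\,\mathrm{Var}_{\nu_j}h\le\tfrac12e^{12D}\|z\|^2.$$

The variable $\hat az(y)=\int w(x)(1-\rho(x,y))\,d\mu_n(x)$ is a centered sample average, so $\mathbb E\|\hat az\|^2\le e^{8D}a/n$. Also, $\|z\|^2\le e^{8D}$, and $\mathbb P(\hat a<a/2)\le4/(na)$ by Chebyshev's inequality. Splitting on this event gives
$$\mathbb E\big[\min\{a,\hat a\}\|z\|^2\big]\le\frac2a\cdot\frac{e^{8D}a}n+ae^{8D}\cdot\frac4{na}=\frac{6e^{8D}}n.$$
The second bound follows. ∎

**Lemma B.3 (Gluing).** Almost surely,
$$\mathfrak R_n\le\sum_j\min\{a_j,\hat a_j\}\Delta_j+\sum_j|\hat a_j-a_j|\Big(5D_j+\log\frac1{a_j}\Big).$$

*Proof.* Put $t_j=\min\{1,a_j/\hat a_j\}$, with $t_j=1$ if $\hat a_j=0$. The unused fraction of a sample point $x$ is $s(x)=\sum_j(1-t_j)w_j(x)$. The total unused mass is
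$$\sigma=\int s\,d\mu_n=\sum_j(\hat a_j-a_j)_+=\sum_j(a_j-\hat a_j)_+.$$
Define
$$\bar\nu=\frac1\sigma\sum_j(a_j-\hat a_j)_+\,\nu_j,\qquad\gamma_x=\sum_jt_jw_j(x)\gamma_{x,j}+s(x)\bar\nu.$$
If $\sigma=0$, omit all terms involving $\bar\nu$. This kernel is feasible, since $\int\gamma_x\,d\mu_n=\sum_ja_j\nu_j=\nu$.

As measures,
$$\pi_x\ge(1-s(x))\sum_jt_jw_j(x)\pi_{x,j}+s(x)\pi_x.$$
Apply the log-sum inequality to these two mixtures. Since $\sum_jt_jw_j=1-s$ and $(1-s)\log\frac1{1-s}\le s$, we obtain
$$\mathrm{KL}(\gamma_x\|\pi_x)\le\sum_jt_jw_j(x)\,\mathrm{KL}(\gamma_{x,j}\|\pi_{x,j})+s(x)+s(x)\,\mathrm{KL}(\bar\nu\|\pi_x).$$
The first term integrates against $\mu_n$ to $\sum_j\min\{a_j,\hat a_j\}\Delta_j$. The second integrates to $\sigma\le\sum_j|\hat a_j-a_j|D_j$. We expand the third as in (8) and bound its parts.

*The term in $\varphi$.* By (10), $w_j(x)\le e^{3D_j-\varphi(x)}$. Concavity of $w\mapsto w\log(1/w)$ then gives $\int w_j\varphi\,d\mu_n\le\hat a_j(3D_j+\log(1/\hat a_j))$. Only indices with $\hat a_j>a_j$ contribute to $s$, so
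$$\int s\varphi\,d\mu_n\le\sum_j(\hat a_j-a_j)_+\Big(3D_j+\log\frac1{a_j}\Big).$$

*The entropy and the term in $\psi$.* Again by (10), $a_j\,d\nu_j/d\nu\le e^{3D_j-\psi}$. Hence $\mathrm{KL}(\nu_j\|\nu)+\int\psi\,d\nu_j\le3D_j+\log(1/a_j)$. By convexity,
$$\sigma\Big(\mathrm{KL}(\bar\nu\|\nu)+\int\psi\,d\bar\nu\Big)\le\sum_j(a_j-\hat a_j)_+\Big(3D_j+\log\frac1{a_j}\Big).$$

*The inner product.* If $x\in E_j$ and $y\in F_k$, then $|\langle x,y\rangle|\le D_j+D_k$. This part is therefore at most
$$\frac1\sigma\sum_{j,k}(\hat a_j-a_j)_+(a_k-\hat a_k)_+(D_j+D_k)=\sum_j|\hat a_j-a_j|D_j.$$
Adding the bounds proves the lemma. ∎

**Proposition B.4 (One sample).** Assume (6), and let $\alpha'=\min\{1/2,1-\theta,\beta\}$.

(a) For $n\ge3$, we have $\mathbb E|W(\mu_n,\nu)-W(\mu,\nu)|\le CM\ell_nn^{-\alpha'}$.

(b) If $\theta<2/\bar d$ and $M$ is fixed, then $\sqrt n\,\mathbb E\mathfrak R_n\to0$, uniformly over pairs satisfying (6).

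*Proof.* With $t=2^l$, write
$$\Psi_l=\Psi(2^{\theta l},2^{-l})=\min\big\{t^{\theta-1},\ n^{-2/\kappa}t^{\theta-1+2/\kappa},\ n^{-1/2}t^{\theta\kappa/4-1/2}\big\}.$$
We claim that a rectangle of level $l$ satisfying (9) contributes at most $CM\Psi_l/(\kappa-4)$ in expectation to Lemma B.3.

The function $\Psi(D,\cdot)$ is nondecreasing, and $\Psi(D,va)\le v\Psi(D,a)$ for $v\ge1$. So Lemma B.2 and (11) handle everything except the factor $\log(1/a_j)$. If $a_j\ge2^{-l}$, that factor is at most $D_j/\theta$. If $a_j=v2^{-l}$ with $v<1$, then
$$\min\{a_j,\sqrt{a_j/n}\}\log\frac1{a_j}\le\min\{2^{-l},\sqrt{2^{-l}/n}\}\,\sqrt v\Big(\frac{D_j}\theta+\log\frac1v\Big)\le C\Psi_l.$$
This proves the claim.

(a) Take $L=\lceil\log_2M\rceil$, so that the core also satisfies (9). Then
$$\mathbb E\mathfrak R_n\le\frac{CM}{\kappa-4}\sum_{l\ge0}\Psi_l.$$
We bound the sum by geometric series.

- If $\theta<2/\kappa$, the third term of $\Psi_l$ gives $Cn^{-1/2}$.
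- If $2/\kappa<\theta<1-2/\kappa$, put $t_*=n^{2/(2+\kappa\theta)}$. Use the third term for $t\le t_*$ and the second for $t>t_*$. Both equal $1/t_*$ at $t_*$, so the sum is at most $C/t_*$.
- If $\theta>1-2/\kappa$, use the second term for $t\le n$ and the first for $t>n$. The sum is at most $Cn^{\theta-1}$.

For $d\ge5$, take $\kappa=d$. At $\theta=2/d$ the third term is constant in $t$, and at $\theta=1-2/d$ the second is. Using the constant term for $t\le n$ and the first term for $t>n$ gives $Cn^{-\alpha'}\log n$ in these two cases.

For $d\le4$ and $\theta\ne1/2$, fix $\kappa$ close enough to $4$ that the first or third case applies. For $d\le4$ and $\theta=1/2$, take $\kappa=4+1/\log n$. Then $\Psi_l\le Cn^{-1/2}$ for $t\le n$, and $\mathbb E\mathfrak R_n\le CMn^{-1/2}\log^2n$.

In every case, $\mathbb E\mathfrak R_n\le CM\ell_nn^{-\alpha'}$. By (7) and Lemma A.4, the linear term in Lemma B.1 has expected absolute value at most $CM^\theta n^{-\min\{1/2,1-\theta\}}$. This proves (a).

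(b) Fix an admissible $\kappa$ with $\theta<2/\kappa$, and take any $L$ with $2^L\ge4M$. The core then has mass at least $1/2$. Its imbalance $|\hat a_j-a_j|$ is at most the sum of the other imbalances, and its $D_j$ is the smallest. So its imbalance term in Lemma B.3 is absorbed by those of the other rectangles.

Using the second bound of Lemma B.2 on the core gives
$$\sqrt n\,\mathbb E\mathfrak R_n\le\frac{3\exp(20\cdot2^{\theta L})}{\sqrt n}+CM\sum_{l>L}2^{-l(1/2-\theta\kappa/4)}.$$
Let $n\to\infty$ and then $L\to\infty$. ∎

**Proof of Theorem 5.3.** By Lemma A.4, the second-moment terms in (1) contribute at most $Cn^{-\min\{1/2,1-2/p\}}$.

The quantity $W_\varepsilon(\mu,\nu)$ equals $\varepsilon$ times the value of $W$ at the laws of $X/\varepsilon$ and $Y$. These laws satisfy (6) with $M=\max\{1,\varepsilon^{-p}\}$. It therefore suffices to bound, under (6),
$$W(\mu_n,\nu_n)-W(\mu,\nu)=\big[W(\mu_n,\nu_n)-W(\mu,\nu_n)\big]+\big[W(\mu,\nu_n)-W(\mu,\nu)\big].\tag{13}$$
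Proposition B.4(a) applies to the second bracket with the marginals exchanged.

For the first bracket, condition on $\nu_n$. The pair $(\mu,\nu_n)$ satisfies (6) with $M_n=\max\{M,\int|y|^qd\nu_n\}$, or with $M_n=M$ if $q=\infty$. The bound is linear in $M_n$, and $\mathbb EM_n\le2M$.

Finally, $\alpha'\ge\alpha$ because $\theta\le2/p$. ∎

### B.3 Proofs and Details of the Lower Bounds

We embed a discrete estimation problem in a lattice, as Niles-Weed and Rigollet (2022) did for unregularized transport. Here the discrete functional is the Shannon entropy.

For a spacing $r\ge1$ and an integer $J\ge1$, put
$$\Gamma=r\{J+1,\dots,2J\}^d,\qquad k=J^d,\qquad R=2rJ\sqrt d,$$
$$\omega=\log\sum_{z\in\mathbb Z^d}e^{-r^2|z|^2/(4\varepsilon)},\qquad\zeta=k\,e^{-r^2J^2/(4\varepsilon)}.$$
Then $\Gamma\subset\mathbb B_R$, and $\omega\to0$ as $r\to\infty$.

**Lemma B.5 (Lattice distributions).** For distributions $P,P'$ on $\Gamma\cup\{0\}$, we have $S_\varepsilon(P,P)\le\varepsilon H(P)$ and
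$$S_\varepsilon(P,P')\ge\varepsilon H(P)+\tfrac14r^2\,\mathrm{TV}(P,P')-\varepsilon\omega P'(\Gamma)-\varepsilon\zeta.$$

*Proof.* The diagonal coupling gives the upper bound. For any coupling $(Z,Z')$, the objective equals
$$\varepsilon H(P)+\tfrac14\mathbb E|Z-Z'|^2-\Big(\varepsilon H(Z\mid Z')-\tfrac14\mathbb E|Z-Z'|^2\Big).$$
The second term is at least $\frac14r^2\,\mathrm{TV}(P,P')$. Conditionally on $Z'=z'$, the Gibbs variational principle bounds the bracket by $\varepsilon\log\sum_{z\in\Gamma\cup\{0\}}e^{-|z-z'|^2/(4\varepsilon)}$. This is at most $\varepsilon\omega$ for $z'\in\Gamma$, and at most $\varepsilon\zeta$ for $z'=0$. ∎

**The hard pairs:** Let $Q$ be a distribution on $\Gamma$, let $0<m\le R^{-2/\theta}$, and draw $Z$ from $P=(1-m)\delta_0+mQ$. Put $t=R^{(1/p-1/q)/\theta}\ge1$. Let $\mu$ and $\nu$ be the laws of $tZ$ and $Z/t$.

Since $tR=R^{2/(p\theta)}$ and $R/t=R^{2/(q\theta)}$, this pair belongs to $\mathcal P_{p,q}$. Reciprocal scalings leave $W_\varepsilon$ unchanged, so (1) gives
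$$S_\varepsilon(\mu,\nu)=S_\varepsilon(P,P)+\tfrac12(1-t^{-2})^2\,\mathsf m_2(\mu).\tag{14}$$

**Proof of Theorem 5.4.** Put $\alpha_0=\min\{1/2,1-2/p\}$.

*Step 1: the first two terms of (2).* Take $\nu=\delta_0$, so that $S_\varepsilon(\mu,\nu)=\mathsf m_2(\mu)/2$. Let $e$ be a unit vector. Le Cam's two-point method, applied to the distributions on $\{0,e\}$ with mass $\frac12\pm\frac1{8\sqrt n}$ at $e$, gives $cn^{-1/2}$.

Next compare $\delta_0$ with $(1-\frac1{2n})\delta_0+\frac1{2n}\delta_{n^{1/p}e}$. Their $n$-fold products are within total variation $1/2$, and their costs differ by $n^{2/p-1}/4$. This gives $cn^{-(1-2/p)}$.

If $\beta\ge\alpha_0$, both (2) and (3) follow. Assume from now on that $\beta<\alpha_0$.

*Step 2: the last term of (2).* Fix $r$ such that $\omega\le\eta_0/4$. For a large constant $A$, take
$$J=\lceil A(n\log n)^{\theta\beta/2}\rceil,\qquad m=R^{-2/\theta}\asymp(n\log n)^{-\beta},\qquad N=\lfloor c_0k/\log k\rfloor.$$
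We have $k/m\ge J^{d+2/\theta}\ge A^{d+2/\theta}n\log n$, and $k\le n$ for large $n$. We can therefore fix $A$ so that $2nm/N\le\eta_0/2$ for large $n$. For large $n$ we also have $\zeta/m\le\eta_0/4$.

Let $\widehat S$ have worst-case error $\mathcal E$. Given $N$ samples from an unknown $Q$, simulate $2n$ samples from $P$, using one sample from $Q$ for each nonzero draw. By Markov's inequality, the supply runs out with probability at most $\eta_0/2$, and in that case we output $0$. Otherwise, rescale the draws to obtain $n$ samples from each of $\mu$ and $\nu$, and output
$$\widehat H=\frac{\widehat S-\frac12(1-t^{-2})^2\,\mathsf m_2(\mu_n)-\varepsilon h_2(m)}{\varepsilon m},$$
where $h_2$ is the binary entropy function.

Since $H(P)=h_2(m)+mH(Q)$, Lemma B.5 and (14) show that, when the simulation succeeds,
$$|\widehat H-H(Q)|\le\frac{\eta_0}2+\frac{|\widehat S-S_\varepsilon(\mu,\nu)|+|\mathsf m_2(\mu_n)-\mathsf m_2(\mu)|}{\varepsilon m}.$$
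Lemma A.5, Markov's inequality and Lemma A.4 now give
$$\eta_0\le\frac{\eta_0}2+\frac{2(\mathcal E+Cn^{-\alpha_0})}{\eta_0\,\varepsilon m}.$$
Since $n^{-\alpha_0}=o(m)$, it follows that $\mathcal E\ge cm$. This proves (2).

*Step 3: the plug-in estimator.* Now fix $r$ such that $r^2/32\ge\varepsilon(2+\omega)$. Let $Q$ be uniform, and take $J=\lfloor c\,n^{\theta\beta/2}\rfloor$ and $m=k/n$. For small $c$, we have $m\le R^{-2/\theta}$ and $m\asymp n^{-\beta}$.

Let $P_n,P_n'$ be independent empirical measures of $P$. Each point of $\Gamma$ has probability $1/n$. It appears in the first sample and is absent from the second with probability at least $1/8$. Hence $\mathbb E\,\mathrm{TV}(P_n,P_n')\ge m/8$. Also,
$$H(P)-\mathbb EH(P_n)=\mathbb E\,\mathrm{KL}(P_n\|P)\le\mathbb E\,\chi^2(P_n\|P)=k/n=m.$$
Empirical second moments are unbiased. So (1) and Lemma B.5 give
$$\mathbb ES_\varepsilon(\mu_n,\nu_n)-S_\varepsilon(\mu,\nu)=\mathbb ES_\varepsilon(P_n,P_n')-S_\varepsilon(P,P)\ge m\Big(\frac{r^2}{32}-\varepsilon-\varepsilon\omega\Big)-\varepsilon\zeta.$$
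For large $n$, the right side is at least $\varepsilon m/2$. This proves (3). ∎

### B.4 Proof of the Central Limit Theorem

**Proof of Theorem 5.6.** Rescale as in the proof of Theorem 5.3, and realize the samples as initial segments of two infinite sequences. Let $\varphi_n$ be the first potential of $(\mu,\nu_n)$. Applying Lemma B.1 to both brackets of (13) gives
$$W(\mu_n,\nu_n)-W(\mu,\nu)=-\int\varphi_n\,d(\mu_n-\mu)-\int\psi\,d(\nu_n-\nu)+\mathfrak R_n+\mathfrak R_n'.$$
Proposition B.4(b) gives $\mathbb E\mathfrak R_n'=o(n^{-1/2})$. Its uniformity also gives $\mathfrak R_n=o_{\mathbb P}(n^{-1/2})$, because $M_n$ is bounded in probability.

It remains to replace $\varphi_n$ by $\varphi$. Let $\pi^y$ and $\pi_n^y$ be the conditional laws of $x$ given $y$ under the optimal couplings of $(\mu,\nu)$ and $(\mu,\nu_n)$. By Lemma B.1 and exchangeability,
$$\mathbb E\,\mathrm{KL}(\pi_n^{Y_1}\|\pi^{Y_1})=\mathbb E\mathfrak R_n'\to0.$$
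The density of $\pi_n^{Y_1}$ with respect to $\pi^{Y_1}$ is $e^{\varphi-\varphi_n+c_n}$, where $c_n$ does not depend on $x$. By Pinsker's inequality, $\varphi-\varphi_n+c_n\to0$ in measure under $\mathbb P(d\omega)\,\pi^{Y_1(\omega)}(dx)$. This measure does not depend on $n$ and is equivalent to $\mathbb P\otimes\mu$. Hence, for $X,X'\sim\mu$ independent of each other and of the data,
$$V_n=(\varphi_n-\varphi)(X)-(\varphi_n-\varphi)(X')\to0\quad\text{in probability}.$$

By (7), $\mathbb E|V_n|^{1/\theta}\le C\,\mathbb EM_n\le CM$. Since $1/\theta>2$, it follows that $\mathbb EV_n^2\to0$. The function $\varphi_n$ is independent of $\mu_n$, so
$$n\,\mathbb E\Big(\int(\varphi_n-\varphi)\,d(\mu_n-\mu)\Big)^2=\tfrac12\mathbb EV_n^2\to0.$$

Undoing the scaling, the potentials are $f(x)=|x|^2/2-\varepsilon\varphi(x/\varepsilon)$ and $g(y)=|y|^2/2-\varepsilon\psi(y)$. They are square integrable by (7), its analogue for $\psi$, and $q\ge p\ge4$. From (1) we conclude that
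$$S_\varepsilon(\mu_n,\nu_n)-S_\varepsilon(\mu,\nu)=\int f\,d(\mu_n-\mu)+\int g\,d(\nu_n-\nu)+o_{\mathbb P}(n^{-1/2}).$$
The two sample averages are independent, and the classical central limit theorem completes the proof. ∎
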